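\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Regret-optimal measurement-feedback control\\ by completing one square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear measurement-feedback controllers for a known linear system with quadratic cost over a finite horizon. Goel and Hassibi showed that minimizing worst-case regret against the $H_2$-optimal noncausal controller reduces to a Nehari problem. We give a short, self-contained proof of their theorem, with a few slips in its printed statement corrected. We complete a square in the disturbance and observe that the resulting shift of the disturbance does not change the measurements. This replaces the two block orthogonal transformations and the Schur complement of the original argument. We obtain the whole theorem: the existence criterion, the formula for the controller, the bisection procedure and the tight regret bound.
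\end{abstract}

\section{Introduction}

A feedback controller has to act before it knows which disturbance it is facing. In measurement-feedback control it does not know the state either, and sees only noisy observations of it. The two classical design methods handle this uncertainty by committing to a model of the disturbance, which is random in $H_2$ control and adversarial in $H_\infty$ control. Regret-optimal control makes a comparison instead. It measures, on each disturbance, how much more the controller pays than a benchmark which can see the future, and makes this excess as small as possible relative to the energy of the disturbance.

With full information the regret is a perfect square, because the benchmark plays the best possible action on every disturbance. With noisy measurements this is no longer true. The benchmark proposed by Goel and Hassibi \cite{GH21}, the $H_2$-optimal noncausal controller, is best only on average, and the regret against it is an indefinite quadratic form. Their main theorem says that the design problem is nevertheless a Nehari problem, that is, a problem of approximating a given matrix by a causal one in operator norm.

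In this paper we give a direct reason for this. The regret is a square plus a cross term. We absorb the cross term into the energy of the disturbance, which amounts to shifting the disturbance. The optimality condition of the benchmark says exactly that the sensor cannot detect this shift. The regret bound thus becomes a norm bound in terms of the shifted disturbance.

\subsection{Contributions of this paper}

Our contribution is a simpler proof of \cite[Theorem 4]{GH21}, stated below as Theorem~\ref{thm:main}. The setting is the same as there: a known time-varying linear system, a finite horizon, linear controllers, and the $H_2$-optimal noncausal benchmark. The printed statement needs four small corrections, which we list in Section~\ref{sec:corrections}.

The original proof builds two block orthogonal matrices from causal factorizations of four positive definite matrices. It then computes the four blocks of the rotated closed-loop operator, subtracts the Gram matrices of two such operators, and takes a Schur complement. We replace all of these steps by the scalar identity (\ref{eq:square}), which is checked by expanding one square. The closed-loop operator is never written down. We assume no result of \cite{GH21}, and the only outside fact used beyond elementary linear algebra and compactness is the Cholesky factorization.

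\subsection{Related work}

Regret against a noncausal controller was studied first in the full-information setting \cite{GH20,SGLH}, and \cite{SGLH} reduces that problem to the approximation problem of Nehari \cite{Neh}. A reduction for filtering appears in \cite{SH}. Measurement feedback has also been studied against a different benchmark, which observes the disturbance itself \cite{GH22,YS}.

The closest works to ours are \cite{GH21} and two sequels. Hajar, Kargin and Hassibi \cite{HKH} restate the reduction in terms of the same orthogonal matrices and refer to \cite{GH21} for its proof. Hajar, Sabag and Hassibi \cite{HSH} extend it to arbitrary benchmarks and to infinite horizons, and their proof again starts from those matrices. We do not treat these extensions.

The tools we use are classical. The relation $NH^\top=0$ below is the orthogonality principle of least squares; see \cite{HSK}. Shifting a disturbance by its worst-case value is a standard device in $H_\infty$ control \cite{DGKF}. The final change of variables from $Q$ to $X$ is the one in \cite{GH21}. A Schur complement is itself a completed square, and in the rotated coordinates of \cite{GH21} our shift corresponds to block elimination. What we add is the observation that the shift can be written down and inverted in the original variables, so that those coordinates never have to be constructed.

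\section{Preliminaries}

For $t=0,\dots,\tau-1$, the state $x_t\in\mathbb R^n$ and the measurement $y_t\in\mathbb R^p$ satisfy
\[
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad y_t=C_tx_t+v_t,\qquad x_0=0 .
\]
Here $u_t\in\mathbb R^m$ is the control, $w_t\in\mathbb R^n$ is the disturbance and $v_t\in\mathbb R^p$ is the measurement noise. The cost is $\sum_{t=1}^{\tau}x_t^\top P_tx_t+\sum_{t=0}^{\tau-1}\|u_t\|^2$, with $P_t\succ0$. Any positive definite weight on $u_t$ can be brought to this form by rescaling $u_t$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

\subsection{Causal operators and factorizations}

A matrix indexed by blocks of time is \emph{causal} if it is block lower triangular, and \emph{strictly causal} if in addition its diagonal blocks vanish. It is \emph{strictly anticausal} if its transpose is strictly causal. Every matrix is uniquely the sum of a causal part and a strictly anticausal part. Products and inverses of causal matrices are causal. By Cholesky factorization, a positive definite matrix can be written as $Z^\top Z$, and also as $Z'Z'^\top$, with $Z$ and $Z'$ causal and invertible.

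\subsection{The input-output description}

Stack the signals over time into vectors $u,w,v,y$, and call $\xi=(w,v)$ an \emph{instance}, so that $\|\xi\|^2=\|w\|^2+\|v\|^2$. Solving the dynamics gives matrices $F,G,J,L$, with $J$ strictly causal, such that
\[
\cost=\|Fu+Gw\|^2+\|u\|^2,\qquad y=Ju+H\xi,\qquad H=\begin{bmatrix}L&I\end{bmatrix}.
\]
Controllers are linear throughout. A causal controller $u=Ky$ produces the action
\[
u=QH\xi,\qquad\text{where}\quad Q=K(I-JK)^{-1},\quad K=(I+QJ)^{-1}Q .
\]
Since $J$ is strictly causal, the last two formulas are inverse bijections between causal $K$ and causal $Q$. We therefore identify a controller with its Youla parameter $Q$, and write $\cost(Q,\xi)$ for its cost. A noncausal controller is specified in the same way, by an arbitrary matrix $Q$.

Following \cite{GH21}, put
\[
T=I+F^\top F,\qquad U=I+LL^\top=HH^\top,\qquad V=I+L^\top L .
\]
Fix invertible causal factors with $T=T^{\top/2}T^{1/2}$ and $U=U^{1/2}U^{\top/2}$. Here $T^{\top/2}$ is the transpose of $T^{1/2}$, the inverses of these two matrices are $T^{-\top/2}$ and $T^{-1/2}$, and likewise for $U$.

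\subsection{Regret-optimal control}

The squared $H_2$ norm of a controller is the squared Frobenius norm of its closed-loop operator, or equivalently the sum of its costs over an orthonormal basis of instances. The benchmark $Q_{nc}$ is the noncausal controller with the least $H_2$ norm; it is identified in Section~\ref{sec:benchmark}. Define
\[
\regret(Q,\xi)=\cost(Q,\xi)-\cost(Q_{nc},\xi),\qquad \rho(Q)=\max_{\|\xi\|=1}\regret(Q,\xi).
\]
All controllers play $u=0$ on the nonzero subspace $\ker H$, so $\rho(Q)\ge0$.

\begin{problem}[Regret-optimal control]
Minimize $\rho(Q)$ over causal $Q$. The infimum is denoted by $\gamma_{opt}^2$, with $\gamma_{opt}\ge 0$.
\end{problem}

\begin{problem}[Regret-suboptimal control at level $\gamma>0$]
Decide whether some causal $Q$ has $\rho(Q)<\gamma^2$, and if so find one.
\end{problem}

\subsection{The Nehari problem}

\begin{problem}[Nehari problem at level one]
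Given a strictly anticausal $W$, decide whether some causal $X$ has $\|X-W\|\le1$ (in the strict version, $\|X-W\|<1$), and if so find one.
\end{problem}

Methods for solving this problem can be found in \cite{HSK}. Our proof uses only its definition.

\section{The noncausal benchmark controller}\label{sec:benchmark}

We begin by expanding the cost around the action of the benchmark. Define
\[
Q_{nc}=-T^{-1}F^\top GL^\top U^{-1},\qquad N=F^\top GV^{-1}\begin{bmatrix}I&-L^\top\end{bmatrix}.
\]
The definitions of $H$ and $V$ give at once
\begin{equation}\label{eq:N}
NH^\top=0,\qquad NN^\top=F^\top GV^{-1}G^\top F .
\end{equation}

\begin{lemma}\label{lem:expand}
Let $Q$ be any controller, and put $D=(Q-Q_{nc})H$ and $d=D\xi$. Then
\begin{equation}\label{eq:regret}
\cost(Q,\xi)-\cost(Q_{nc},\xi)=d^\top Td+2d^\top N\xi .
\end{equation}
In particular, $Q_{nc}$ is the unique noncausal controller with the least $H_2$ norm.
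\end{lemma}

\begin{proof}
The cost of an action $u$ is $u^\top Tu+2u^\top F^\top Gw+\|Gw\|^2$. Moving from $u_{nc}=Q_{nc}H\xi$ to $u_{nc}+d$ therefore adds $d^\top Td+2d^\top(Tu_{nc}+F^\top Gw)$. Since $VL^\top=L^\top U$, we have $L^\top U^{-1}=V^{-1}L^\top$, and so
\[
Tu_{nc}+F^\top Gw=F^\top GV^{-1}\bigl(Vw-L^\top(Lw+v)\bigr)=N\xi .
\]
This proves (\ref{eq:regret}). Now sum (\ref{eq:regret}) over an orthonormal basis of instances. The cross terms contribute $2\tr(ND^\top)$, which is zero by (\ref{eq:N}). What remains is $\tr(D^\top TD)$. This is positive unless $Q=Q_{nc}$, because $H$ has full row rank.
\end{proof}

\section{Derivation of the regret-optimal controller}

We now remove the cross term from (\ref{eq:regret}). We do so by completing the square in $\xi$, and the relation $NH^\top=0$ shows that the new variable is an instance on which the controllers act exactly as before. This turns the regret bound into a norm bound that is affine in $Q$, and a causal change of variables puts that bound in Nehari form.

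\begin{theorem}[Goel and Hassibi \cite{GH21}]\label{thm:main}
In the setting of Section~2, for each $\gamma>0$ let $M_\gamma$ be an invertible causal matrix with
\[
M_\gamma^\top M_\gamma=\gamma^{-2}I+\gamma^{-4}\,T^{-\top/2}F^\top GV^{-1}G^\top FT^{-1/2},
\]
and let $W_{+,\gamma}$ and $W_{-,\gamma}$ be the causal and strictly anticausal parts of
\[
W_\gamma=-M_\gamma T^{-\top/2}F^\top GL^\top U^{-\top/2}.
\]
\begin{enumerate}
\item[(i)] A causal controller with $\rho(Q)\le\gamma^2$ exists if and only if some causal $X$ satisfies $\|X-W_{-,\gamma}\|\le1$. As $X$ ranges over these matrices, the formulas
\begin{equation}\label{eq:controller}
K=(I+QJ)^{-1}Q,\qquad Q=T^{-1/2}M_\gamma^{-1}(X+W_{+,\gamma})U^{-1/2}
\end{equation}
give exactly these controllers. The same holds with both inequalities strict.
\item[(ii)] A regret-optimal controller $Q_c$ exists. The inequality $\|X-W_{-,\gamma}\|\le1$ has a causal solution exactly when $\gamma\ge\gamma_{opt}$, so $\gamma_{opt}$ can be found by bisection. If $\gamma_{opt}>0$, the regret-optimal controllers are those given by (\ref{eq:controller}) at $\gamma=\gamma_{opt}$. If $\gamma_{opt}=0$, then $Q_{nc}$ is causal and $Q_c=Q_{nc}$.
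\item[(iii)] The regret of $Q_c$ on any instance is at most $\gamma_{opt}^2(\|w\|^2+\|v\|^2)$. This bound is tight: every causal controller, including $Q_c$, has at least this much regret on some nonzero instance.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\Delta=M_\gamma T^{1/2}$. This matrix is causal and invertible, and (\ref{eq:N}) and the definitions give
\[
\Delta^\top\Delta=\gamma^{-2}T+\gamma^{-4}NN^\top,\qquad W_\gamma=\Delta Q_{nc}U^{1/2}.
\]
Fix $Q$, and let $D$ and $d=D\xi$ be as in Lemma~\ref{lem:expand}. Completing the square in (\ref{eq:regret}), we get
\begin{equation}\label{eq:square}
\|\xi\|^2-\gamma^{-2}\regret(Q,\xi)=\|\xi-\gamma^{-2}N^\top d\|^2-\|\Delta d\|^2 .
\end{equation}
Let $\eta=\xi-\gamma^{-2}N^\top d$ be the shifted instance. Since $HN^\top=0$, we have $H\eta=H\xi$, and hence $D\eta=d$. It follows that $\xi=\eta+\gamma^{-2}N^\top D\eta$, so the linear map $\xi\mapsto\eta$ is a bijection. The right side of (\ref{eq:square}) equals $\|\eta\|^2-\|\Delta D\eta\|^2$. Therefore
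\[
\rho(Q)\le\gamma^2\iff\|\Delta D\|\le1,\qquad\qquad \rho(Q)<\gamma^2\iff\|\Delta D\|<1 .
\]
Since $HH^\top=U^{1/2}U^{\top/2}$,
\begin{equation}\label{eq:norm}
\|\Delta D\|=\|\Delta(Q-Q_{nc})U^{1/2}\|=\|X-W_{-,\gamma}\|,\qquad X:=\Delta QU^{1/2}-W_{+,\gamma}.
\end{equation}
The map $Q\mapsto X$ is a bijection of the causal matrices, with inverse given by (\ref{eq:controller}). This proves (i).

(ii) The function $\rho$ is continuous, and its sublevel sets are bounded by (\ref{eq:norm}). It therefore attains its infimum over causal matrices, at some $Q_c$. A causal $Q$ with $\rho(Q)\le\gamma^2$ thus exists exactly when $\gamma\ge\gamma_{opt}$. By (i), the Nehari problem tests this condition, which allows bisection on $[0,\sqrt{\rho(0)}\,]$. If $\gamma_{opt}>0$, apply (i) at $\gamma=\gamma_{opt}$. If $\gamma_{opt}=0$, then $Q_c$ costs no more than $Q_{nc}$ on any instance, so $Q_c=Q_{nc}$ by the uniqueness in Lemma~\ref{lem:expand}.

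(iii) Regret is a quadratic form in $\xi$, so $\rho(Q_c)=\gamma_{opt}^2$ is the stated bound. Every causal $Q$ has $\rho(Q)\ge\gamma_{opt}^2$, and the maximum defining $\rho(Q)$ is attained.
\end{proof}

\subsection{Corrections to the printed statement}\label{sec:corrections}

Theorem~\ref{thm:main} differs from the statement in the November 2020 arXiv version of \cite{GH21} in four places.
\begin{enumerate}
\item[(a)] The matrix $W_\gamma$ is printed with $M_\gamma^{-1}$ in place of $M_\gamma$. The proof in \cite{GH21} uses $M_\gamma$.
\item[(b)] The transposes on the causal factors are omitted there, as is the fact that $U$ must be factored in the opposite order to $T$.
\item[(c)] The controller is printed as $Q(I+QJ)^{-1}$, a product which is not defined when $m\ne p$.
\item[(d)] A strict regret bound is paired there with a non-strict Nehari bound. We prove both the strict and the non-strict equivalence.
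\end{enumerate}
The formulas in (a)--(c) already appear in corrected form in \cite{HKH}, and the non-strict equivalence is the one stated in \cite{HSH}.

A small example shows that (a) and (d) cannot be left as printed. Take $\tau=2$, the scalar system $x_{t+1}=u_t+w_t$, $y_t=x_t+v_t$, and $P_t=1$. Then $F=G=I$, $L=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$, $T=2I$, $U=\diag(1,2)$ and $V=\diag(2,1)$. With positive diagonal factors, the only nonzero entry of $W_\gamma$ lies above the diagonal and equals $-\mu/2$, where $\mu^2=\gamma^{-2}+\gamma^{-4}/4$. The distance from $W_\gamma$ to the causal matrices is $\mu/2$, and solving $\mu=2$ gives $\gamma_{opt}^2=(1+\sqrt5)/8$. At this level the non-strict Nehari problem is solvable, but no causal controller meets the strict regret bound. With $M_\gamma^{-1}$ in place of $M_\gamma$, the distance would be $1/(2\mu)\le\gamma/2$, and the test would wrongly accept arbitrarily small $\gamma$.

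\end{document}
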